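# Least Norms Attainable at the Cost of a Fixed Number of Red-Black Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** For positive definite red-black systems whose Jacobi spectral radius is at most a given $\bar\mu<1$, we determine the least worst-case error of a linear method that uses as many matrix products as $m\ge2$ overrelaxation sweeps. In each of Kincaid's $A_\beta^{1/2}$-norms, the problem reduces exactly to a family of scalar Chebyshev problems. In the $D^{1/2}$-norm, the minimum and an optimal method are given in closed form. Except in the energy norm, no choice of relaxation parameters alone is optimal.

## 1. Introduction

The worst error left by an iterative method after a prescribed number of steps is given by a norm. For successive overrelaxation (SOR) in the red-black ordering, such norms were computed by Sheldon [11], Golub and Varga [5], Young [12], and Kincaid [9]. Kincaid treats a family of norms joining the scaled Euclidean norm to the energy norm. He ends by observing that the norm can be lowered by a special first step or by varying the parameter. We ask how far it can be lowered, by these or any other linear devices, without increasing the number of matrix products.

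The closest earlier results are the following. The cyclic Chebyshev method [5] uses a minimax polynomial for each of the two components of the error. Golub and de Pillis [4] asked for the fixed parameters that minimize the Euclidean norm of $m$ sweeps. Hadjidimos and Neumann [7] solved that problem for one sweep, allowing a separate parameter for each color (see also [8]). For $m\ge2$, we know of no earlier answer to our question except in the energy norm, where it follows readily from Chebyshev's theorem. We answer it for all of Kincaid's norms. The asymptotic rate is not improved, but in the scaled Euclidean norm the cyclic Chebyshev method turns out to lose a factor that tends to $\sqrt2$ as $\bar\mu\to1$.

Let $Ax=b$, where

$$A=\begin{pmatrix}D_1&H\\H^T&D_2\end{pmatrix}\tag{1.1}$$

is real, symmetric and positive definite, and $D_1,D_2$ are diagonal. With $D=\operatorname{diag}A$, the system becomes $x=Bx+g$, where

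$$B=I-D^{-1}A=\begin{pmatrix}0&F\\G&0\end{pmatrix},\qquad g=D^{-1}b.\tag{1.2}$$

For $0\le\beta\le1$, let $A_\beta=D(I-\beta B)$. The $A_\beta^{1/2}$-norm of a vector $y$ is $(y^TA_\beta y)^{1/2}$. It is the $D^{1/2}$-norm for $\beta=0$ and the energy norm for $\beta=1$.

Throughout, $0<\bar\mu<1$ is a given bound for the spectral radius $S(B)$, $T_j$ is the Chebyshev polynomial of degree $j$, and

$$m\ge2,\qquad n=2m,\qquad a=1/\bar\mu=\cosh\theta\quad(\theta>0),\qquad \mathbf 1=(1,1)^T.$$

Young's optimum parameter for $\bar\mu$ is $\omega_b=1+e^{-2\theta}$.

## 2. Methods of Cost $m$

SOR with variable parameters is defined, for $j=1,\dots,m$, by

$$\begin{aligned}x_1^{(j)}&=\omega_{2j-1}\{Fx_2^{(j-1)}+g_1\}+(1-\omega_{2j-1})x_1^{(j-1)},\\ x_2^{(j)}&=\omega_{2j}\{Gx_1^{(j)}+g_2\}+(1-\omega_{2j})x_2^{(j-1)}.\end{aligned}\tag{2.1}$$

More generally, a *method of cost $m$* starts from the red vectors $x_1^{(0)},g_1$ and the black vectors $x_2^{(0)},g_2$. It may form any real linear combinations of vectors of one color. It may also form at most $n$ products, in any order, of $F$ with a black vector (the result is red) or of $G$ with a red vector (the result is black). It returns one vector of each color, and it must return $x$ when $x^{(0)}=x$. The operations and coefficients are prescribed in advance and may depend on $m$, $\beta$ and $\bar\mu$.

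The *norm* of a method is the supremum of the ratio of final to initial error in the $A_\beta^{1/2}$-norm. The supremum is over all starting vectors and all systems (1.1), of any order, with $S(B)\le\bar\mu$. We write $E_\beta$ for the infimum of this norm over the methods of cost $m$.

Let $\mu^j$ stand for an alternating product of $j$ factors $F$ and $G$. The error operator of a method is then described by a $2\times2$ polynomial matrix $M(\mu)$ with even diagonal entries and odd off-diagonal entries. After interchanging the colors if necessary, the first product is by $F$. A term of degree $n$ must pass through every product, so it can occur only in the second column. Thus the degrees of the entries are at most

$$\begin{pmatrix}n-2&n-1\\n-1&n\end{pmatrix}.\tag{2.2}$$

Let $\mathcal P$ be the real linear space of matrices with these parities and degree bounds. On the system with $F=G=\mu$, the output is $Mx^{(0)}+Kg$ for a polynomial matrix $K$, and $M+K(I-B)=I$ identically in $\mu$. Setting $\mu=1$ gives

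$$M(1)\mathbf 1=\mathbf 1.\tag{2.3}$$

Put $\delta=1-\beta^2\mu^2$ and $J=[-\bar\mu,\bar\mu]$. Give columns and rows of length two the mutually dual norms

$$|y|^2=y_1^2-2\beta\mu y_1y_2+y_2^2,\qquad |f|_*^2=(f_1^2+2\beta\mu f_1f_2+f_2^2)/\delta.$$

As in [4], a singular value decomposition of $D_1^{1/2}FD_2^{-1/2}$ splits the system into $2\times2$ blocks with $F=G=\mu$. Any remaining $1\times1$ blocks are covered by $\mu=0$. Hence the norm of the method is

$$\|M\|=\max_{\mu\in J}\ \max_{y\ne0}\ |M(\mu)y|/|y|.\tag{2.4}$$

A general member of $\mathcal P$ needs more than $n$ products. The next lemma gives a condition under which $n$ suffice.

**Lemma 2.1.** *Let $M\in\mathcal P$ satisfy (2.3) and $\deg\det M\le n-2$. If $\deg M_{12}=n-1$ or $\deg M_{22}=n$, then $M$ belongs to a method of cost $m$.*

*Proof.* Say that a vector of color $i$ represents the polynomial row $Y$ if it equals $cx_i+Y(x^{(0)}-x)$, where $c=Y(1)\mathbf 1$. The vectors $x_1^{(0)}$ and $x_2^{(0)}$ represent $(1,0)$ and $(0,1)$, and representation respects linear combinations. If a black vector $y$ represents $Y$, then $Fy+cg_1$ represents $\mu Y$. The same holds with the colors interchanged.

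Let $q=M_{j1}/M_{j2}$, where $M_{j2}$ has full degree, and let $[\,\cdot\,]$ denote the polynomial part at infinity. The function $q$ is odd and vanishes at infinity. The hypothesis on the determinant gives $M_{i1}=[M_{i2}q]$ for $i=1,2$. Hence both rows of $M$ are combinations of the rows $Y_s=([\mu^sq],\mu^s)$, $0\le s\le n$, with odd $s$ for the first row and even $s$ for the second.

Now $Y_0=(0,1)$, and $Y_{s+1}-\mu Y_s$ is a constant multiple of $(1,0)$, which vanishes by parity when $s$ is odd. Therefore $n$ products yield vectors representing all the $Y_s$. By (2.3), the vectors representing the rows of $M$ form the required output. □

## 3. Least Norms

We test $M$ between a column $v$ and a row $u$. Let

$$v=(\mu,1)^T,\qquad e_1=(1,0)^T,\qquad \xi=(1-\beta)\mu,\qquad V=\delta+\xi^2.$$

The row depends on a parameter $\ell\in\mathbb R\cup\{\infty\}$:

$$\begin{array}{lllll}u=(\ell\mu,1),&u'=(1,0),&\eta=(\ell+\beta)\mu,&k=n,&\text{if }\ell\in\mathbb R,\\ u=(1,0),&u'=(0,1),&\eta=\beta\mu,&k=n-1,&\text{if }\ell=\infty.\end{array}$$

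Put $U=\delta+\eta^2$, so that $U=1$ when $\ell=\infty$. Then $|v|^2=V$ and $|u|_*^2=U/\delta$. Define

$$\rho=|u|_*\,|v|=(UV/\delta)^{1/2}.\tag{3.1}$$

By Chebyshev's alternation theorem [1], there is a unique polynomial $P=P_\ell$ of degree $k$, with positive leading coefficient, such that $|P|\le\rho$ on $J$ and $P=\pm\rho$ with alternating signs at $k+1$ points of $J$. We call these points the *nodes*. By uniqueness, $P$ has the parity of $k$. Its $k$ zeros are simple and lie between the nodes.

**Theorem 3.1.** *For $m\ge2$, $0<\bar\mu<1$ and $0\le\beta\le1$,*

$$E_\beta=\max_{\ell\in\mathbb R\cup\{\infty\}}\frac{|u(1)\mathbf 1|}{P_\ell(1)},\tag{3.2}$$

*and some method of cost $m$ has this norm. Moreover, there are a system of order at most $4m+2$ with $S(B)\le\bar\mu$ and a starting vector on which every method of cost $m$ whose first product is by $F$ has error ratio at least $E_\beta$.*

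By the last statement, once the first color is fixed, the worst case cannot be improved by computing the coefficients from the data, as conjugate gradient methods do.

To prepare the proof, associate with $M\in\mathcal P$ the polynomials

$$p=uMv,\qquad f=uMe_1,\qquad y=u'Mv,\qquad z=u'Me_1.$$

For finite $\ell$, their degrees are at most $n,\ n-1,\ n-1,\ n-2$, and they have the parities of these numbers. Any four such polynomials arise from a unique $M\in\mathcal P$, and $\det M=pz-fy$. For $\ell=\infty$, the degrees are at most $n-1,\ n-2,\ n,\ n-1$.

The column $Ve_1-\xi v$ is orthogonal to $v$ and has squared norm $\delta V$. The row $Uu'-\eta u$ is orthogonal to $u$ and has squared norm $U$. In the resulting orthonormal frames, $M(\mu)$ becomes

$$X=\frac1{(UV)^{1/2}}\begin{pmatrix}\delta^{1/2}p&Vf-\xi p\\ Uy-\eta p&*\end{pmatrix}.\tag{3.3}$$

Thus $\|M\|$ is the maximum on $J$ of the spectral norm of $X$. Also, $\det X=\det M$ for finite $\ell$, and $\det X=-\det M$ for $\ell=\infty$.

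**Lemma 3.2.** *The nodes are symmetric about $0$. Let $\mu_0$ be the largest, let $h=\mu_0^2-\mu^2$, and let $R$ be the monic polynomial whose zeros are the $k-1$ inner nodes. Then*

$$UV-\delta P^2=hR^2Q.\tag{3.4}$$

*If $\beta=0$, then $Q$ is a positive constant and $\mu_0=\bar\mu$. If $\beta>0$, then $Q$ is a positive multiple of $\mu_*^2-\mu^2$, where either $\mu_*\ge\mu_0=\bar\mu$ or $\mu_*=\mu_0$.*

*Proof.* The left side of (3.4) is an even polynomial of degree at most $2k+2$. It is nonnegative on $J$ and positive at the zeros of $P$. Its coefficient of $\mu^{2k+2}$ is a positive multiple of $\beta^2$, and its zeros in the interior of $J$ are multiple.

Suppose it had at least $k+2$ distinct zeros in $J$. Then its degree would be $2k+2$, the zeros $\pm\bar\mu$ would be simple, and there would be none outside $J$. It would be negative for large $\mu$, which is impossible. So the nodes are its only zeros in $J$, and they are symmetric.

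This gives (3.4) with $Q$ even and of degree at most two. The remaining assertions follow from the leading coefficient and from $hQ\ge0$ on $J$. □

**Lemma 3.3.** *If $M\in\mathcal P$ and $\|M\|\le1$, then $|p(1)|\le P(1)$. If $p(1)=P(1)$, then $p=P$ and, for some constants $c_1,c_2$,*

$$Uy-\eta P=c_1hR,\qquad Vf-\xi P=c_2hR.\tag{3.5}$$

*In that case the row $uM$ is uniquely determined, and its second entry has degree exactly $k$.*

*Proof.* Lagrange interpolation at the nodes $\mu_j$ gives

$$p(1)=\sum_j\tau_j\,p(\mu_j),\qquad \tau_jP(\mu_j)=|\tau_j|\rho(\mu_j)>0.\tag{3.6}$$

Since $|p|\le\rho$ on $J$, we have $|p(1)|\le P(1)$, and $p(1)=P(1)$ forces $p=P$.

In that case $|X_{11}|=1$ at each node, so $X_{12}=X_{21}=0$ there. The left sides of (3.5) have degree at most $k+1$, and (3.5) follows. In particular, $f$ is determined by its values at the nodes, and hence so is $uM=(f,P-\mu f)$. At the nodes, $P-\mu f=(1-\beta\mu^2)P/V$. These values alternate in sign, so the degree is $k$. □

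The main step is to show that this scalar bound is reached by a matrix whose determinant has low degree. At each fixed $\mu$, we use the contractive completion of Parrott [10] and of Davis, Kahan and Weinberger [2]. What has to be shown is that the completion can be chosen to be a polynomial of the right degree.

**Lemma 3.4.** *For each finite $\ell$, there is an $M_\ell\in\mathcal P$ with $\|M_\ell\|\le1$, $uM_\ell v=P_\ell$ and $\deg\det M_\ell\le n-2$.*

*Proof.* Take $p=P$. Let $y$ and $f$ be the polynomials of degree at most $n$ that interpolate $\eta P/U$ and $\xi P/V$ at the nodes. By symmetry they are odd, so their degrees are at most $n-1$, and (3.5) holds.

The column $Mv=(y,P-\ell\mu y)^T$ and the row $uM=(f,P-\mu f)$ are now fixed. By (3.3)–(3.5),

$$U\,(V-|Mv|^2)=hR^2(Q-c_1^2h),\qquad V\,(U-\delta|uM|_*^2)=hR^2(Q-c_2^2h).$$

The expressions in parentheses on the left are polynomials of degree at most $2n$. The polynomial $hR^2$ has degree $2n$ and no zero in common with $U$ or $V$. Hence there are constants $\kappa_1,\kappa_2$ with

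$$Q-c_1^2h=\kappa_1U,\qquad Q-c_2^2h=\kappa_2V.\tag{3.7}$$

Setting $\mu=\mu_0$ shows that $\kappa_1,\kappa_2\ge0$.

Let $\gamma=0$ if $\beta=0$, and let $\gamma=c_1c_2h(\mu_*)/P(\mu_*)$ if $\beta>0$. Then

$$\Delta=(\gamma P-c_1c_2h)/Q$$

is an even polynomial of degree at most $n-2$; for $\beta=0$ this uses $n\ge4$. At a zero of $P$, (3.4) and (3.5) give $fy=c_1c_2h/Q=-\Delta$. Thus $z=(\Delta+fy)/P$ is an even polynomial of degree at most $n-2$. This defines $M=M_\ell$, with $\det M=\Delta$.

We claim that

$$\gamma^2\le\kappa_1\kappa_2\,\delta\quad\text{on }J.\tag{3.8}$$

Only $\beta>0$ needs proof. At $\mu_*$, equations (3.7) and (3.4) give

$$\gamma^2P^2=c_1^2c_2^2h^2=\kappa_1\kappa_2UV=\kappa_1\kappa_2\,\delta P^2,$$

so $\gamma^2=\kappa_1\kappa_2\delta(\mu_*)$. If $\mu_*\ge\bar\mu$, then $\delta(\mu_*)\le\delta$ on $J$. If $\mu_*=\mu_0$, then $\gamma=0$. This proves (3.8).

Now let $\mu\in J$ with $hP\ne0$. By Lemma 3.2, $h/Q>0$. Put

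$$s_i=c_i(h/Q)^{1/2},\qquad \cos\chi=P/\rho,\qquad \sin\chi=hR\Big(\frac{Q}{hUV}\Big)^{1/2},\qquad \epsilon=\gamma\rho/Q.$$

The angle $\chi$ exists by (3.4). From (3.3), (3.5) and $\det X=\Delta$, we obtain

$$X=\begin{pmatrix}1&0\\0&s_1\end{pmatrix}\begin{pmatrix}\cos\chi&\sin\chi\\ \sin\chi&-\cos\chi\end{pmatrix}\begin{pmatrix}1&0\\0&s_2\end{pmatrix}+\begin{pmatrix}0&0\\0&\epsilon\end{pmatrix}.$$

Either $Q(\mu)>0$, or $\mu_*=\mu_0$ and $\kappa_1=\kappa_2=0$. In both cases, (3.7) and (3.8) give $s_i^2\le1$ and $\epsilon^2\le(1-s_1^2)(1-s_2^2)$. For Euclidean unit vectors $\mathbf p,\mathbf q$, the Cauchy–Schwarz inequality now yields

$$|\mathbf p^TX\mathbf q|\le(p_1^2+s_1^2p_2^2)^{1/2}(q_1^2+s_2^2q_2^2)^{1/2}+\big((1-s_1^2)(1-s_2^2)\big)^{1/2}|p_2q_2|\le1.$$

The finitely many excluded points follow by continuity. □

*Proof of Theorem 3.1.* The set

$$\mathcal K=\{M(1)\mathbf 1:\ M\in\mathcal P,\ \|M\|\le1\}$$

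is a compact, convex, symmetric neighborhood of $0$ in $\mathbb R^2$. Let $\sigma$ be its support function. Lemmas 3.3 and 3.4 give $\sigma(\ell,1)=P_\ell(1)$ and $\sigma(1,0)\le P_\infty(1)$. For $\ell>0$, the polynomial $\ell\mu P_\infty$ is bounded in modulus by the weight $\rho$ belonging to $\ell$. Hence $\sigma(\ell,1)\ge\ell P_\infty(1)$ by (3.6), and letting $\ell\to\infty$ gives $\sigma(1,0)=P_\infty(1)$.

Let $L$ be the largest number with $L\mathbf 1\in\mathcal K$. By (2.3), every method has norm at least $1/L$. Since $\mathcal K$ has a supporting line at $L\mathbf 1$, the maximum in (3.2) exists and equals $1/L$.

Fix a maximizing $\ell$. Call $M\in\mathcal P$ *extremal* if $\|M\|\le1$ and $M(1)\mathbf 1=\pm L\mathbf 1$. After a change of sign if necessary, every extremal matrix satisfies $p(1)=P(1)$, so Lemma 3.3 applies to it. We now find an extremal matrix with $\deg\det M\le n-2$.

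Suppose that $\ell$ is finite. Then (3.5) determines $y$, so every extremal $M$ has $Mv=\pm M_\ell v$. Since $v(1)=\mathbf 1$, the matrix $M_\ell$ is itself extremal.

Suppose that $\ell=\infty$, so that $L=\sigma(1,0)$. For $t>0$, the point $(y_1,y_2)^T=M_t(1)\mathbf 1$ of $\mathcal K$ satisfies $y_1\le L$ and $ty_1+y_2\ge tL+L$. Thus $y_2\ge L$, and $y_1\to L$ as $t\to\infty$. In the same way, the point $-M_{-t}(1)\mathbf 1$ has $y_2\le L$ and $y_1\to L$. Let $M^+$ and $M^-$ be limit points of $M_t$ and $-M_{-t}$. Some convex combination of them is extremal. By Lemma 3.3 they have the same first row, so the determinant of this combination is the corresponding combination of their determinants. It has degree at most $n-2$.

In either case, the last assertion of Lemma 3.3 shows that $\deg M_{12}=n-1$ or $\deg M_{22}=n$. Lemma 2.1, applied to $\pm M/L$, gives a method of norm $1/L$. Hence $E_\beta=1/L$.

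For the last statement, we use Lagrange weights as Greenbaum [6] does for conjugate gradients. Take $D=I$ and $F=G=\operatorname{diag}(\mu_j)$. In the $j$th $2\times2$ block, let the initial error be a multiple of $v(\mu_j)$ with squared norm $\pi_j=|\tau_j|\rho(\mu_j)/P(1)$. These numbers sum to $1$. For every $M\in\mathcal P$ satisfying (2.3), equation (3.6) gives

$$E_\beta=\frac{|p(1)|}{P(1)}\le\sum_j\pi_j\frac{|Mv|}{|v|}(\mu_j)\le\Big(\sum_j\pi_j\frac{|Mv|^2}{|v|^2}(\mu_j)\Big)^{1/2}.$$

The right side is the norm of the final error. □

For the $D^{1/2}$-norm, both the minimum and an optimal method can be written down. Define

$$w_j=(a^2+1)^{1/2}\cosh((j-1)\theta)+(a^2-1)^{1/2}\sinh((j-1)\theta),\qquad w=w_{n-1},\qquad d=\tfrac12(w_n-w_{n-2}).$$

**Corollary 3.5.** *For $m\ge2$ and $0<\bar\mu<1$,*

$$E_0=\begin{cases}\dfrac{1+a^2}{d+a\big((1+a^2)w^2-d^2\big)^{1/2}},&d<w,\\[3mm] 1/w,&d\ge w.\end{cases}\tag{3.9}$$

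*This norm is attained by the first sweep*

$$\begin{aligned}r&=Fx_2^{(0)}+g_1-x_1^{(0)},\qquad x_1^{(1)}=x_1^{(0)}+(1+\bar\mu^2)^{-1}r,\\ x_2^{(1)}&=\omega_2\big\{G\big(x_1^{(0)}+(1+\bar\mu^2)^{-1/2}r\big)+g_2\big\}+(1-\omega_2)x_2^{(0)},\end{aligned}\tag{3.10}$$

*followed by sweeps $2,\dots,m$ of (2.1), where*

$$\omega_2=1+\frac1{w_2},\qquad \omega_j=1+\frac{w_{j-2}}{w_j}\quad(3\le j<n),\qquad \omega_n=1+\frac{w_{n-2}}{\max(d,1/E_0)}.\tag{3.11}$$

The only departure from (2.1) is that the first red correction is used with two different factors. Only the last parameter depends on $m$; it may exceed $2$.

*Proof.* On $J$, write $t=\mu/\bar\mu=\cos\psi$ with $0\le\psi\le\pi$. For $0<\varphi\le\pi/2$, define the complex row

$$Z_\varphi=(\sin\varphi,\ t\cos\varphi+i\sin\psi).$$

For every real Euclidean unit vector $\mathbf q$,

$$|Z_\varphi\mathbf q|^2=1-(q_1\cos\varphi-q_2t\sin\varphi)^2\le1.\tag{3.12}$$

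Let $\alpha=\arctan\bar\mu$ and $W_j=\operatorname{Re}(e^{i(j-1)\psi}Z_\alpha)$. Then

$$W_1=(\sin\alpha,\ t\cos\alpha),\quad W_2=(t\sin\alpha,\ (1+\cos\alpha)t^2-1),\quad W_j=2tW_{j-1}-W_{j-2}.\tag{3.13}$$

Thus the $W_j$ are polynomial rows, and $W_j\mathbf 1=w_j$ at $\mu=1$. (Up to a constant factor, their entries are the real and imaginary parts of the complex extremal polynomials of Freund and Ruscheweyh [3].) The matrix

$$N_\varphi=\operatorname{Re}\big(e^{i(n-2)\psi}Z_\varphi^TZ_\alpha\big)=\begin{pmatrix}\sin\varphi\,W_{n-1}\\(1+\cos\varphi)\,tW_{n-1}-W_{n-2}\end{pmatrix}$$

belongs to $\mathcal P$, and $\|N_\varphi\|\le1$ by (3.12). At $\mu=1$,

$$N_\varphi\mathbf 1=(w\sin\varphi,\ d+aw\cos\varphi)^T.$$

For $\ell=a\tan\varphi<\infty$, we have

$$uN_\varphi v=\operatorname{Re}\big\{e^{i(n-2)\psi}(t\sec\varphi+i\sin\psi)(t\sec\alpha+i\sin\psi)\big\}.$$

The product in braces has modulus $\rho$, and its argument runs from $0$ to $n\pi$. Hence $uN_\varphi v=P_\ell$, and $P_\ell(1)=d+w(a^2+\ell^2)^{1/2}$.

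If $d<w$, choose $\varphi<\pi/2$ with $w\sin\varphi=d+aw\cos\varphi$. This common value is at most $L$, because $\|N_\varphi\|\le1$. It also equals $P_\ell(1)/(1+\ell)$, which is at least $L$. So $L$ is the positive root of $a^2L^2+(L-d)^2=a^2w^2$.

If $d\ge w$, choose $\varphi=\pi/2$. The matrix $\operatorname{diag}(1,w/d)N_{\pi/2}$ shows that $L\ge w$. Since $P_\ell(1)/(1+\ell)\to w$ as $\ell\to\infty$, also $L\le w$. This proves (3.9).

In both cases, an optimal error matrix results from scaling each row of $N_\varphi$ so that (2.3) holds. We check that (3.10) and (3.11) produce it. The error of $x_1^{(0)}+\omega r$ has the row $(1-\omega,\omega\mu)$. For $\omega=\cos^2\alpha$, this is $W_1/w_1$. For $\omega=\cos\alpha$, its product with $\mu$ is $(W_2+(0,1))/(w_2+1)$, so the error of $x_2^{(1)}$ has the row $W_2/w_2$. By (3.13), the $j$th half-sweep gives $W_j/w_j$ for $3\le j<n$. Finally, $\max(d,L)=(1+\cos\varphi)aw-w_{n-2}$, so the last half-sweep gives the scaled second row of $N_\varphi$. □

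If we formally put $m=1$ in (3.9), we obtain $\bar\mu/(1+\bar\mu^2)^{1/2}$ for $\bar\mu^2\le1/3$ and $(1+\bar\mu^2)/(3-\bar\mu^2)$ for $\bar\mu^2\ge1/3$. These are the one-sweep minima of Hadjidimos and Neumann [7].

Kincaid [9] showed that, for SOR with a fixed $0<\omega\le\omega_b$, the energy norm is the smallest of the $A_\beta^{1/2}$-norms. Among the minima $E_\beta$, it gives the largest.

**Corollary 3.6.** *For $m\ge2$, $0<\bar\mu<1$ and $0\le\beta<1$,*

$$\frac1{T_{2m}(a)}\le E_\beta<E_1=\frac1{T_{2m-1}(a)}.\tag{3.14}$$

*Proof.* For any method, $\frac12\mathbf 1^TM\mathbf 1$ is a polynomial of degree at most $n$ that equals $1$ at $\mu=1$. It is bounded by $\|M\|$ on $J$, since $|\mathbf 1^T|_*|\mathbf 1|=2$. Chebyshev's extremal property gives the first inequality.

The matrix

$$M=T_{n-1}(\mu/\bar\mu)\begin{pmatrix}0&1\\1&0\end{pmatrix}$$

lies in $\mathcal P$ and has norm $1$ for every $\beta$. Hence $L\ge T_{n-1}(a)$. For $\beta=1$ and $\ell=\infty$, we have $\rho=1$ and $P=T_{n-1}(\mu/\bar\mu)$, so equality holds.

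For $\beta<1$, this matrix is not extremal. If the maximizing $\ell$ is finite, then $p=(1+\ell)\mu T_{n-1}(\mu/\bar\mu)$ has a multiple zero at $0$ and cannot be $\pm P$. If $\ell=\infty$, then $f=0$, which contradicts (3.5) at $\mu_0$. □

The cyclic Chebyshev method is a special case of (2.1). Its error matrix has first column zero and second column $\big(T_{n-1}(t)/T_{n-1}(a),\ T_n(t)/T_n(a)\big)^T$, where $t=\mu/\bar\mu$ [5]. Its $D^{1/2}$-norm is therefore

$$C_m=\big(T_{n-1}(a)^{-2}+T_n(a)^{-2}\big)^{1/2}.\tag{3.15}$$

Table 3.1 compares these quantities. The SOR column comes from [9, Eq. (3.5)].

**Table 3.1.** *$D^{1/2}$-norms, and the least energy norm $E_1$, for $\bar\mu=.98$*

| $m$ | SOR with $\omega_b$ | $C_m$ | $E_0$ | $E_1$ |
|---|---|---|---|---|
| 2 | 3.697 | 1.123 | .8048 | .8413 |
| 5 | 2.722 | .4111 | .2958 | .3172 |
| 10 | .7232 | .05594 | .04027 | .04331 |
| 20 | .02560 | .0009909 | .0007133 | .0007672 |

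If the last parameter of the cyclic Chebyshev method is replaced by $1$, the error matrix becomes $(1,\mu)^T(0,1)\,T_{n-1}(t)/T_{n-1}(a)$, whose energy norm is $E_1$. So a choice of parameters in (2.1) is optimal when $\beta=1$. We now show that this happens for no other $\beta$.

**Theorem 3.7.** *For $m\ge2$, $0<\bar\mu<1$ and $0\le\beta<1$, the infimum of the norm of (2.1) over all real $\omega_1,\dots,\omega_n$ is strictly greater than $E_\beta$.*

*Proof.* The error matrix of (2.1) has the constant determinant $\prod_j(1-\omega_j)$. The matrices in $\mathcal P$ that satisfy (2.3) and have constant determinant form a closed set, on which the norm attains its minimum. It therefore suffices to show that no extremal $M$ has constant determinant.

Suppose that one does, and choose its sign so that $p=P$. At each zero of $P$, equations (3.3)–(3.5) give $\det X=-c_1c_2h/Q$. Since $k\ge3$, there are two distinct nonnegative zeros. The quotient $h/Q$ is a linear fractional function of $\mu^2$. Hence $c_2=0$, or $c_1=0$, or $Q=Ch$ for a constant $C$.

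If $c_2=0$, then $Vf=\xi P$. The polynomial $f$ has degree less than $k$ and vanishes at all $k$ zeros of $P$, so $f=0$. This is impossible because $\xi P\not\equiv0$.

If $c_1=0$ and $\ell$ is finite, the same argument gives $y=0$, whereas $|y(1)|=L$. If $c_1=0$ and $\ell=\infty$, then $y=\beta\mu P$, whereas $y(1)=P(1)=L$.

If $Q=Ch$, then for all $|\mu|\le1$,

$$|Mv|^2/|v|^2=X_{11}^2+X_{21}^2=1-(C-c_1^2)h^2R^2/(UV).$$

This is at most $1$ on $J$, so $C\ge c_1^2$. Setting $\mu=1$ gives $L\le1$, contrary to $L\ge T_{n-1}(a)>1$. □

## 4. Approximate Expressions for the Least Norms

For $0<\beta<1$ we have no closed form for (3.2) at finite $m$, but its behavior for large $m$ is explicit. Let

$$\nu=(1-\bar\mu^2)^{1/2},\qquad \lambda=(1-\beta^2\bar\mu^2)^{1/2},\qquad \bar\xi=(1-\beta)\bar\mu,\qquad \lambda_v=(\lambda^2+\bar\xi^2)^{1/2}.$$

**Theorem 4.1.** *For fixed $0<\bar\mu<1$ and $0\le\beta\le1$, as $m\to\infty$,*

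$$E_\beta\sim 2(\omega_b-1)^{m-1/2}\,\frac{\lambda+\nu}{\Lambda(\lambda_v+\nu)},\tag{4.1}$$

*where $\Lambda=1$ if $\bar\xi\le\nu$, and $\Lambda=\big(\nu\bar\xi+\lambda(\lambda_v^2-\nu^2)^{1/2}\big)/\lambda_v^2$ otherwise.*

*Proof.* We first estimate $P_\ell(1)$ for a fixed finite $\ell$ by the classical argument of Bernstein and Szegő (see [1]). Put

$$\lambda_u=\big(\lambda^2+(\ell+\beta)^2\bar\mu^2\big)^{1/2},\qquad \Phi_c(\zeta)=\tfrac12\big(c+1+(c-1)\zeta^2\big),\qquad \Phi=\frac{\Phi_{\lambda_u}\Phi_{\lambda_v}}{\Phi_\lambda}=\sum_{j\ge0}b_j\zeta^j.$$

For $c>0$, the function $\Phi_c$ has positive real part on the closed unit disk, so $\sum|b_j|<\infty$. Also $|\Phi(e^{i\psi})|=\rho(\bar\mu\cos\psi)$. Hence $\operatorname{Re}(e^{-in\psi}\Phi(e^{i\psi}))$ is bounded by $\rho$ and equals $\pm\rho$ alternately at $n+1$ points of $[0,\pi]$.

This function differs by $o(1)$, uniformly on $J$, from the polynomial $\sum_{j\le n}b_jT_{n-j}(\mu/\bar\mu)$. Lagrange interpolation as in (3.6), at these points and at the nodes of $P_\ell$, now gives

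$$P_\ell(1)\sim\sum_{j\le n}b_jT_{n-j}(a)\sim\tfrac12e^{n\theta}\Phi(e^{-\theta})=\tfrac12e^{(n-1)\theta}\,\frac{(\lambda_u+\nu)(\lambda_v+\nu)}{\bar\mu(\lambda+\nu)}.$$

Thus the norms $2e^{-(n-1)\theta}\sigma$ on $\mathbb R^2$ converge on a dense set to a norm. By convexity, they converge uniformly on the unit circle. We may therefore pass to the limit in (3.2), which gives (4.1) with

$$\Lambda=\inf_{s\ge0}\frac{(\lambda^2+s^2)^{1/2}+\nu}{\bar\xi+s}.$$

Here $s=(\ell+\beta)\bar\mu$, and negative $s$ may be omitted because $\bar\xi\ge0$. This infimum is the largest $\Lambda\le1$ such that $\Lambda\bar\xi\le\nu+\lambda(1-\Lambda^2)^{1/2}$, which is the stated value. □

We finish with a comparison that holds for every $m\ge2$.

**Corollary 4.2.** *For $m\ge2$ and $0<\bar\mu<1$,*

$$\omega_b^{1/2}<\frac{C_m}{E_0}<\Big(\frac{\omega_b}{\omega_b-1}\Big)^{1/2}.\tag{4.2}$$

*In particular, $C_m/E_0\to\sqrt2$ as $\bar\mu\to1$, uniformly in $m$.*

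*Proof.* Combine (3.14) and (3.15) with $T_n(a)<e^\theta T_{n-1}(a)$ and $\omega_b=1+e^{-2\theta}$. □

The factor $\sqrt2$ has a simple source. A method that begins with a Gauss–Seidel half-sweep discards $x_1^{(0)}$. For such a method, $(M_{12}+M_{22})/\sqrt2$ equals $\sqrt2$ at $\mu=1$ and is bounded on $J$ by the $D^{1/2}$-norm, so that norm is at least $\sqrt2/T_n(a)$. The sweep (3.10) retains both halves of the starting vector. For $\beta<1$, the exact infimum over the narrower class (2.1) remains undetermined; Theorem 3.7 shows only that it exceeds $E_\beta$.
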